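# Limits of Model Order Reduction for Unloaded Droop-Controlled Microgrids: Matching Bounds on the Number of Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Reduced models of droop-controlled microgrids keep a fixed number of states per inverter, usually three. However, a model with bounded error must retain every unstable mode. In this paper, the worst-case number of such modes is determined, up to absolute constant factors, for the standard electromagnetic model linearized at no load. For $N\ge4$ inverters and lines with $R/X\in[\rho_-,\rho_+]$, where $\rho_-\le1\le\rho_+$, it is of order $N(\rho_-^{-1/2}+\ln^2\rho_+)$. The upper bound holds for every topology, number of lines, droop gains and filter constants. The lower bound shows that no fixed number of states per inverter serves all RL networks. Two inverters can have a number of unstable modes of order $\sqrt{(X/R)_{\max}}$ while the high-fidelity third-order model predicts stability. A stable two-inverter microgrid can require equally many states to reproduce its magnitude response within any prescribed number of decibels. The examples are finely tuned, and the constants are not optimized.

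**Index Terms—** Droop control, lower bounds, microgrids, reduced-order model, small-signal stability.

## I. Introduction

Stability studies of inverter-based microgrids depend on model order reduction, since a detailed model [1] carries states for every line as well as for every inverter. It is commonly expected that the modes relevant to stability belong to the power controllers, so that their number is set by the number of inverters. This paper examines how far that expectation is justified.

Early studies treated the network as quasi-stationary [2]. Corrections for line dynamics were introduced in [3], [4], and failures of oversimplified models were demonstrated in [5]. Vorobev, Huang, Al Hosani, Kirtley and Turitsyn [6] expanded the network admittance to first order in the Laplace variable. The resulting high-fidelity model captures the destabilizing effect of short lines with only three states per inverter. Its accuracy in different $R/X$ regimes was compared numerically with that of other models in [7], and the reliability of phasor-domain models remains under study [8]. When all lines share one $R/X$ ratio, dynamic Kron reduction is exact [9] and five states per inverter suffice [10]. For non-uniform lines, the order of the exact model can grow with the number of lines.

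These works assess particular reductions. To our knowledge, none gives a limit that applies to all reduction methods, or a bound on the number of unstable modes of a non-uniform network that is independent of its size. Both are obtained here for voltage-source inverters with first-order power filters, connected by RL lines and linearized at no load. With $R/X\in[\rho_-,\rho_+]$ and $\rho_-\le1\le\rho_+$, the contributions are the following:

1. The number of unstable or weakly damped modes is $O\big(N(\rho_-^{-1/2}+\ln^2\rho_+)\big)$, whatever the network and the controller settings.
2. With two inverters, a number of modes of order $\rho_-^{-1/2}$ can be placed at will in a small disc around the fundamental frequency. This gives lower bounds on the model order for both unstable and stable microgrids.
3. With four inverters, a number of modes of order $\ln^2\rho_+$ can be unstable even though every electromagnetic time constant tends to zero. The first bound is therefore sharp up to a constant for $N\ge4$.

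Counting eigenvalues by Jensen's formula on a slit domain is a known technique for non-selfadjoint operators [11]–[13]. In that theory, examples with many eigenvalues near the continuous spectrum go back to Pavlov (see [13]). The estimates there involve a norm of the perturbation, whereas the bound below does not depend on the droop gains. The resistive example uses Newman's product with geometrically spaced zeros [14].

## II. Two-Bus Model and Network Generalization

### A. Two-Bus Model

Per-unit quantities are used, and time is measured in units of $1/\omega_0$. The operating point has all voltages equal to $1\angle0$ and no currents. As in [6], the deviations $\theta_i$ and $u_i$ of the angle and voltage of inverter $i$ obey $\alpha_i\theta_i=-P_i$ and $\beta_iu_i=-Q_i$, where

$$\alpha_i(s)=\lambda_{p,i}\,s(1+\tau_is),\qquad \beta_i(s)=\lambda_{q,i}(1+\tau_is).$$

Here $\lambda_{p,i},\lambda_{q,i}>0$ are the inverse droop gains and $\tau_i>0$ is the filter constant. The parameters of [6] correspond to $\tau\approx10$.

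One inverter tied to an infinite bus by a line with $X=1$ and $R=\rho$ has the characteristic equation

$$(\alpha+1)(\beta+1)+\alpha\beta(s+\rho)^2=0. \tag{1}$$

For $\rho=4$, $\tau=10$, $\lambda_p=1/40$ and $\lambda_q=1/3000$, it becomes

$$100s^5+820s^4+1861s^3+30348s^2+3417s+120040=0.$$

The first column of the Routh array has signs $+,+,-,+,-,+$. Four modes are thus unstable, one more than a third-order model can hold.

### B. Network Model

A *microgrid* consists of $N$ inverter buses, any finite number of internal buses without injection, possibly an infinite bus, and finitely many series RL lines. Parallel lines are allowed, and coupling impedances count as lines. All lines have $R/X\in[\rho_-,\rho_+]$, where $0<\rho_-\le1\le\rho_+$.

The line currents satisfying Kirchhoff's law at the internal buses form a subspace. Simultaneous diagonalization of the inductance and resistance forms on this subspace gives the admittance seen by the inverters:

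$$Y(p)=\sum_k\frac{c_kc_k^T}{p+r_k},\qquad c_k\in\mathbb R^N,\quad r_k\in[\rho_-,\rho_+].$$

In the rotating frame, the linearized powers satisfy $P-jQ=Y(s+j)(u+j\theta)$. The closed loop is then $T(s)(\theta,u)^T=0$, where

$$T=D+W,\qquad D=\operatorname{diag}(\alpha,\beta),\qquad W=\begin{pmatrix}B&G\\-G&B\end{pmatrix}=\sum_kM_k\otimes c_kc_k^T,$$

$$M_k(s)=\frac1{(s+r_k)^2+1}\begin{pmatrix}1&s+r_k\\-(s+r_k)&1\end{pmatrix}.$$

The matrix $M_k$ has the fixed orthonormal eigenvectors $(1,\pm j)^T/\sqrt2$, with eigenvalues $\pm j/(s+r_k\pm j)$.

Let $f=\det T$. The characteristic polynomial of the state matrix is a constant multiple of $f(s)\prod_k((s+r_k)^2+1)$. Hence the eigenvalues with $\operatorname{Re}s>-\rho_-$ are the zeros of $f$ there. They are always counted with multiplicity. The conventional third-order model replaces $W(s)$ by $W(0)$, and the high-fidelity model of [6] replaces it by $W(0)+sW'(0)$.

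### C. The Order Required of a Reduced Model

An eigenvalue is called *unstable* if $\operatorname{Re}s>0$ and *critical* if $\operatorname{Re}s\ge-\rho_-/2$. The response of $(\theta,u)$ to power set-point disturbances is the strictly proper matrix $H=T^{-1}$. A *reduced model* is any real linear state-space system whose transfer matrix $\hat H$ is meant to approximate $H$. It may depend on the network and the gains in any way.

Since $T$ is analytic in the critical half-plane, its Smith–McMillan form shows that the degree of each pole of $H$ there equals the multiplicity of the corresponding zero of $f$. Moreover, $H-\hat H$ is analytic at a point only if $H$ and $\hat H$ have the same principal part there. Two consequences follow:

- A model whose impulse-response error is bounded has at least as many states as there are unstable eigenvalues.
- The least order for which this error is $o(e^{-\rho_-t/2})$ equals the number of critical eigenvalues. It is attained by summing the critical principal parts.

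**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $0<\rho_-\le1\le\rho_+$:*

*(a) every microgrid with $N$ inverters has at most $CN(\rho_-^{-1/2}+\ln^2\rho_+)$ critical eigenvalues;*

*(b) for every $N\ge4$, some connected microgrid with $N$ inverters has at least $cN(\rho_-^{-1/2}+\ln^2\rho_+)$ unstable eigenvalues.*

Part (a) is proved in Section III and part (b) in Sections IV–VI. The values of $c$ and $C$ may change from line to line.

## III. Upper Bound for Arbitrary Networks

### A. Elimination of the Droop Gains

On the positive real axis, $T$ has a positive definite symmetric part. Using it as a reference removes the controller settings from the estimates.

**Lemma 1.** *Let $x>0$, $A\ge1$ and $d>0$. Suppose that $|s|\le Ax$ and $|s+r_k\pm j|\ge d\,|x+r_k+j|$ for all $k$. Then $f(x)>0$ and*

$$|f(s)|\le\big(A^2+2+(A+1)x/d\big)^{2N}f(x).$$

*Proof.* The symmetric part of $T(x)$ is $S=D(x)+I_2\otimes B(x)\succ0$. Thus $S^{-1/2}T(x)S^{-1/2}$ is the identity plus a real skew-symmetric matrix. Its determinant is positive, and its inverse has norm at most one.

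The entries of $D$ are polynomials of degree at most two with nonnegative coefficients, so $|D_{ii}(s)-D_{ii}(x)|\le(A^2+1)D_{ii}(x)$. The eigenvalues of $M_k$ give

$$\|M_k(s)-M_k(x)\|\le\frac{(A+1)x}{d}\cdot\frac1{(x+r_k)^2+1}.$$

The last factor is the coefficient of $c_kc_k^T$ in $B(x)$. The Cauchy–Schwarz inequality therefore yields

$$\|S^{-1/2}(T(s)-T(x))S^{-1/2}\|\le A^2+1+(A+1)x/d.$$

Hence $f(s)/f(x)=\det(I+E)$ for a $2N\times2N$ matrix $E$ obeying the same norm bound. ∎

Two standard consequences of Jensen's formula will be used. Let $F$ be analytic in a bounded simply connected domain, with $F(z_0)\ne0$ and $|F|\le e^L|F(z_0)|$. Then:

- **(J1)** $F$ has at most $CL$ zeros in a given compact subset, where $C$ depends only on the domain, the subset and $z_0$.
- **(J2)** If the domain is the unit disc $\mathbb D$, the zeros satisfy $\sum(1-|z_i|)\le CL$, where $C$ depends only on $z_0$.

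### B. Proof of Theorem 1(a)

Put $\sigma=s+\rho_-$. In this variable, the poles of $f$ lie on the two slits $\Sigma=\{-y\pm j:y\ge0\}$, and critical zeros have $\operatorname{Re}\sigma\ge\rho_-/2$. For $|\sigma|\le10$,

$$|s+r_k\pm j|\ge\max\{\operatorname{dist}(\sigma,\Sigma),\,r_k-12\}\ge c\,(1+r_k)\operatorname{dist}(\sigma,\Sigma).$$

Lemma 1, with reference point $\sigma=3/2$, gives

$$|f(s)|\le\big(C/\operatorname{dist}(\sigma,\Sigma)\big)^{2N}f(3/2-\rho_-),\qquad|\sigma|\le10. \tag{2}$$

The critical half-plane is now covered by four regions.

*1) Near the fundamental frequency.* Let $\sigma=j+\frac34w^2$ with $w=1+z$ and $z\in\mathbb D$. The image is a cardioid with its cusp at the tip of the upper slit. It contains $\sigma=3/2$, at a point $z_0$ with $|z_0|<0.7$.

Points of the closed cardioid with $\operatorname{Re}\sigma\le0$ satisfy $|\sigma-j|\le3/2$, so the cardioid stays a fixed distance from the lower slit. Since $\operatorname{Re}w>|w|^2/2$, the distance from $w^2$ to the negative real axis is at least $|w|^3/2$. By (2), the function $F(z)=(1+z)^{6N}f(s(z))$ satisfies $|F|\le C^N|F(z_0)|$. Then (J2) gives $\sum(1-|z_i|)\le CN$.

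A critical zero with $|\sigma-j|\le1/2$ has $|\arg w|\le\pi/4$ and $2\rho_-/3\le|w|^2\le2/3$. Consequently,

$$1-|z|^2=2\operatorname{Re}w-|w|^2\ge|w|/2\ge c\sqrt{\rho_-}.$$

There are thus at most $CN\rho_-^{-1/2}$ such zeros. The same holds near $-j$ by conjugation.

*2) The rest of $|s|\le8$.* Apply (2) and (J1) to the set $\{\operatorname{Re}\sigma\ge0,\ |\sigma|\le9,\ |\sigma\pm j|\ge1/2\}$ and its $1/10$-neighborhood. This gives at most $CN$ zeros.

*3) The range $8\le|s|\le8\rho_+$.* For $x=8,16,32,\dots$, consider the domain $x/2<|s|<4x$, $|\arg s|<3\pi/4$. In it,

$$|s+r_k\pm j|\ge0.38(|s|+r_k)-1\ge0.13(|s|+r_k),$$

so Lemma 1 gives $|f(s)|\le(Cx)^{2N}f(x)$. After rescaling by $x$, (J1) bounds the number of critical zeros with $x\le|s|\le2x$ by $CN\ln x$. The sum over $x\le8\rho_+$ is at most $CN(1+\ln^2\rho_+)$.

*4) The range $|s|\ge8\rho_+$.* Since $f(s)=O(s^{3N})$ at infinity, $F(z)=z^{3N}f(4\rho_+/z)$ is analytic in the closed unit disc. Lemma 1 with $x=8\rho_+$ and $d=1/5$ gives $|F|\le(C\rho_+)^{2N}|F(1/2)|$ on the unit circle, and hence inside it. By (J1), at most $CN(1+\ln\rho_+)$ zeros have $|z|\le1/2$.

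Adding the four counts proves the claim. ∎

## IV. Lower Bound for Inductive Lines

**Theorem 2.** *For every common filter constant $\tau\ge1$, there are $c_\tau>0$ and droop gains for two inverters with the following property. Let $\rho,\delta>0$, let $1\le k\le c_\tau\rho^{-1/2}$, and let $s_1,\dots,s_k$ be any points with $|s_i-j|\le\rho/2$. Then the inverters can be connected to each other and to an infinite bus by lines with $R/X\in[\rho,1]$ so that:*

*(i) there are $k$ eigenvalues $s_i'$ with $|s_i'-s_i|<\delta$;*

*(ii) all eigenvalues other than these and their conjugates have negative real part;*

*(iii) the conventional and high-fidelity third-order models are asymptotically stable.*

The proof occupies the rest of this section, in which constants depend only on $\tau$. The parameter $\varepsilon>0$ is taken sufficiently small in terms of $\tau$, and we set

$$\gamma=\varepsilon^2,\qquad c_\tau=\gamma/150,\qquad t=\rho/\gamma.$$

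The condition $k\ge1$ implies $t<\gamma$.

### A. Configuration

Let $\varpi=e^{j\pi/3}$, $g=(\tau,\frac12,1)$, and $K=\operatorname{diag}(K_1,K_2)$ with

$$K_1=\frac1{g_1+\bar\varpi},\qquad K_2=\frac1{g_2+\varpi}.$$

Define real numbers $m_i,n_i$ by $m_i+jn_i=2(1+j\tau)K_i$. They are positive, because $0<\arg K_1<\arctan(1/\tau)$ and $-\pi/4<\arg K_2<0$. The droop gains are $1/\lambda_{p,i}=\gamma m_i$ and $1/\lambda_{q,i}=\gamma n_i$.

The network is a triangle. Sides 1 and 2 join the respective inverters to the infinite bus, and side 3 joins the inverters. Each side is a bundle of parallel lines:

$$Y=\mathcal L(y):=\begin{pmatrix}y_1+y_3&-y_3\\-y_3&y_2+y_3\end{pmatrix},\qquad y_e(p)=\int\frac{d\mu_e(r)}{p+\gamma r}.$$

Here $\mu_e$ is a positive measure on $[t,1]$ of mass $g_e+O(\varepsilon)$. An atom of weight $w$ at $r$ is a line with $X=1/w$ and $R/X=\gamma r\in[\rho,1]$. Continuous measures are allowed until the last step.

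### B. Spectrum Away from the Fundamental Frequency

For $\operatorname{Re}s\ge0$, one has $\|D^{-1}\|\le C\gamma/|s|$ and $\|W\|\le C/\min_\pm|s\pm j|$. A large constant $x_1\ge1$ can therefore be fixed so that

$$\|D^{-1}W\|<1\quad\text{if }\operatorname{Re}s\ge0\text{ and }|s|,\,|s\pm j|\ge x_1\gamma. \tag{3}$$

No eigenvalue lies in this region.

For $s=\gamma x$ with $|x|\le x_1$, multiply the last two rows of $T$ by $\gamma$. As $\varepsilon\to0$, the result converges uniformly to a block-diagonal matrix with blocks $x\operatorname{diag}(1/m_i)+\mathcal L(g)$ and $\operatorname{diag}(1/n_i)$. Since $\mathcal L(g)\succ0$, the limit is nonsingular for $\operatorname{Re}x\ge0$. Thus any eigenvalue in the closed right half-plane lies within $x_1\gamma$ of $\pm j$.

Both third-order models have the same limit for $|s|\le x_1\gamma$. In the rest of the closed right half-plane, their loop gain is at most $C\gamma(1+1/|s|)\le C(\gamma+1/x_1)$, which is less than one when $x_1$ is large and $\varepsilon$ is small. This proves (iii).

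### C. Characteristic Function Near the Fundamental Frequency

In the eigenbasis of $M_k$, the matrix $T$ becomes

$$\begin{pmatrix}\frac{\alpha+\beta}2+jY(s+j)&\frac{\alpha-\beta}2\\[2pt] \frac{\alpha-\beta}2&\frac{\alpha+\beta}2-jY(s-j)\end{pmatrix}.$$

Put $s=j+\gamma x$ with $|x|\le x_1$, and $\hat y_e(x)=\int d\mu_e(r)/(x+r)$. Then $Y(s+j)=O(1)$, $Y(s-j)=\mathcal L(\hat y)/\gamma$, and

$$\frac{2\alpha_i\beta_i}{\alpha_i+\beta_i}=\frac j{\gamma K_i}+O(1).$$

Taking the Schur complement of the upper left block gives

$$f(s)=\gamma^{-4}a(x)\Phi(x),\qquad\Phi(x)=\det\big(\mathcal L(\hat y(x))-K^{-1}+O(\gamma)\big), \tag{4}$$

with $c\le|a|\le C$. The $O(\gamma)$ term is a symmetric matrix. It involves the network only through $Y(s+j)$, so it is analytic in the whole disc $|x|\le x_1$.

For $\eta\in\mathbb C^3$, direct expansion gives

$$\det\big(\mathcal L(g+\eta)-K^{-1}\big)=\ell(\eta)+q(\eta), \tag{5}$$

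$$\ell(\eta)=\bar\varpi\eta_1+\varpi\eta_2-\eta_3,\qquad q(\eta)=\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3.$$

The coefficients $\ell_e$ of $\ell$ satisfy

$$\textstyle\sum\ell_e=0,\qquad\sum\ell_e^2=0,\qquad\sum|\ell_e|^2=3. \tag{6}$$

Also $\ell(g)\ne0$, since its imaginary part is $\frac{\sqrt3}2(\frac12-\tau)$.

For the base network $\hat y=g/(1+x)$, the matrix $\mathcal L(\hat y)-K^{-1}$ is singular when $1+x$ is an eigenvalue of $K\mathcal L(g)$. By (5), one root is $x=0$. The other is $x_*=\operatorname{tr}(K\mathcal L(g))-2$, for which

$$\operatorname{Re}x_*=\frac{\tau-1}{2(\tau^2+\tau+1)}-\frac17<0. \tag{7}$$

Physically, the root $x=0$ is an undamped DC offset in the phase currents, whose bus voltage phasors form an equilateral triangle. By the first identity in (6), adding the same admittance to all three sides has no first-order effect on this mode. Such a common addition will offset the negative parts of an otherwise arbitrary perturbation, so that only passive lines are needed.

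### D. Choice of the Lines

The map

$$x=-t+\gamma(1-\zeta)^2/\zeta$$

takes $\mathbb D$ conformally onto the complement of $[-t-4\gamma,-t]$, with $\zeta=0$ going to infinity. Let $\mathbb A=\{1/4<|\zeta|<1\}$. For $V=\mathbb D$ or $V=\mathbb A$, let $\mathcal X(V)$ consist of the functions

$$F=b_0+b_1\zeta+(1-\zeta^2)h(\zeta),\qquad\|F\|=|b_0|+|b_1|+\sup_V|h|,$$

where $h$ is bounded and analytic in $V$. The representation is unique, since the limits of $F$ at $\pm1$ determine $b_0$ and $b_1$. Using $\zeta^2=1-(1-\zeta^2)$, one checks that $\|F_1F_2\|\le2\|F_1\|\|F_2\|$.

Take $\phi\in\mathcal X(\mathbb D)$ with $\|\phi\|\le\varepsilon/2$, write $\phi^\#(\zeta)=\overline{\phi(\bar\zeta)}$, and define

$$\eta_e(\zeta)=\varepsilon\zeta+\tfrac13\big(\bar\ell_e\phi+\ell_e\phi^\#\big),\qquad \hat y_e(x)=\frac{g_e+\eta_e(0)}{1+x}+\eta_e(\zeta)-\eta_e(0). \tag{8}$$

By (6), $\ell(\eta)=\phi$.

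These $\hat y_e$ come from measures of the required kind. Indeed, $\eta_e$ is real on the real axis, and for almost every $\vartheta\in(0,\pi)$,

$$\operatorname{Im}\eta_e(e^{j\vartheta})\ge\big(\varepsilon-\tfrac43\|\phi\|\big)\sin\vartheta>0.$$

As a function of $x$, the difference $\eta_e(\zeta)-\eta_e(0)$ is bounded, analytic off the slit, and zero at infinity. The upper semicircle corresponds to the lower side of the slit. Cauchy's formula therefore represents this difference as $\int_t^{t+4\gamma}w_e(r)\,dr/(x+r)$, with density $w_e=\pi^{-1}\operatorname{Im}\eta_e(e^{j\vartheta})\in[0,C\varepsilon]$. The first term of $\hat y_e$ is a positive atom at $r=1$, and the total mass is $g_e+O(\varepsilon)$.

Every symmetric $2\times2$ matrix has the form $\mathcal L(\cdot)$. Hence (4), (5) and (8) give

$$\Phi=\phi+E_\phi,\qquad E_\phi=\ell(\Delta)+q(\eta+\Delta), \tag{9}$$

where

$$\Delta_e(x)=-(g_e+\eta_e(0))\frac x{1+x}+O(\gamma)$$

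is analytic for $|x|<1$. On $1/5<|\zeta|<5$ one has $|x|\le9\gamma$, so $\Delta_e(x(\zeta))$ is analytic and $O(\varepsilon^2)$ there. By the maximum principle, its norm in $\mathcal X(\mathbb A)$ is also $O(\varepsilon^2)$. It follows that

$$\|E_\phi\|_{\mathcal X(\mathbb A)}\le C\varepsilon^2, \tag{10}$$

uniformly in $\phi$ and $\rho$.

### E. Placement of the Eigenvalues

Let $\zeta_i\in\mathbb D$ correspond to $s_i$. The corresponding $x$ has modulus at most $t/2$, so $|1-\zeta_i|^2\le2t/\gamma=2\rho/\gamma^2$. The bound on $k$ then gives

$$\textstyle\sum_i|1-\zeta_i|\le1/100. \tag{11}$$

This step is the source of the square root in the theorem. Consider the Blaschke product

$$\Pi(\zeta)=\prod_{i=1}^k\frac{\zeta_i-\zeta}{1-\bar\zeta_i\zeta}.$$

For $|\zeta|\le3/4$, its $i$th factor differs from one by at most $7|1-\zeta_i|$. By (11), $|\Pi-1|\le1/10$ there.

Write $E_\phi=b_0+b_1\zeta+(1-\zeta^2)h$ and set

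$$J(\zeta)=\frac1{2\pi j}\oint_{|z|=1/2}\frac{h(z)\,dz}{\Pi(z)(\zeta-z)},\qquad|\zeta|>1/2.$$

This is the principal part of the Laurent series of $h/\Pi$ on $1/4<|\zeta|<3/4$. Hence $h-\Pi J$ extends analytically to $\mathbb D$. For $|\zeta|\ge2/3$ one has $|J|\le4\sup|h|$, so the extension is bounded by $5\sup|h|$.

Put $\kappa=-\frac\varepsilon4\,\ell(g)/|\ell(g)|$ and

$$\Psi(\phi)=-b_0-b_1\zeta+(1-\zeta^2)\big[\kappa\Pi-(h-\Pi J)\big]. \tag{12}$$

By (10), $\|\Psi(\phi)\|\le\varepsilon/4+C\varepsilon^2\le\varepsilon/2$.

Give the ball $\|\phi\|\le\varepsilon/2$ the topology in which the two coefficients converge and the bounded factor converges locally uniformly. The ball is convex, and it is compact by Montel's theorem. If $\phi$ converges in this topology, then $\Delta$ converges uniformly on $|x|\le1/2$. Thus $b_0$ and $b_1$ converge, and $h$ converges locally uniformly on $\mathbb A$. By the maximum principle, $h-\Pi J$ converges locally uniformly on $\mathbb D$. So $\Psi$ is continuous, and the Schauder–Tychonoff theorem provides a fixed point $\phi$.

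For this $\phi$, equations (9) and (12) give

$$\Phi=(1-\zeta^2)\,\Pi(\zeta)\,\big(\kappa+J(\zeta)\big),\qquad|J|\le|\kappa|/2,\qquad\tfrac23\le|\zeta|<1. \tag{13}$$

The zeros of $\Phi$ in this annulus are exactly $\zeta_1,\dots,\zeta_k$.

### F. Remaining Eigenvalues and Finite Networks

Let $\operatorname{Re}x\ge0$ and $|\zeta|<2/3$. For $|x|\le1/2$, equations (9) and (12) give

$$\Phi=-\ell(g)\left[x+\frac{\varepsilon(1-\zeta^2)\Pi}{4|\ell(g)|}\right]+O\big((\varepsilon+|x|)^2\big).$$

Here $\operatorname{Re}[(1-\zeta^2)\Pi]\ge\frac59-\frac{13}{90}>0.4$ and $|(1-\zeta^2)\Pi|\le2$. The bracket therefore has modulus at least $c(\varepsilon+|x|)$. Consequently, $\Phi\ne0$ for $|x|\le x_0$, with some $x_0>0$ independent of $\varepsilon$.

On the set $x_0\le|x|\le x_1$, $\operatorname{Re}x\ge0$, the function $\Phi$ converges uniformly as $\varepsilon\to0$ to that of the base network. By (7), the limit has no zeros there. Together with Section IV-B, this shows that $f$ has no zeros in the closed right half-plane other than those among the $s_i$ and $\bar s_i$.

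Finally, approximate each $\mu_e$ weakly by finitely supported positive measures on $[t,1]$ with the same mass. The corresponding matrices $T$ converge locally uniformly in $\operatorname{Re}s>-\rho$, and Section IV-B applies to all of them. Hurwitz's theorem and (3) give (i) and (ii) for every sufficiently fine approximation. ∎

## V. Lower Bound for Resistive Lines

The preceding example relies on slowly decaying line currents. The number of unstable modes is also unbounded when all lines are arbitrarily fast.

**Theorem 3.** *For all sufficiently large $\Omega$ and every common filter constant $\tau>0$, some islanded four-inverter microgrid with $R/X\in[\Omega^{1/2},\Omega]$ and suitably chosen droop gains has at least $\ln^2\Omega/(4\pi^2)$ unstable eigenvalues.*

*Proof.* Set

$$h=\frac{2\pi^2}{\ln\Omega},\qquad k=1+\Big\lfloor\frac{\ln^2\Omega}{8\pi^2}\Big\rfloor,\qquad r_0=\Omega,\qquad r_i=\Omega^{1/2}e^{(i-1)h}\quad(1\le i\le k),$$

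so that $r_k\le\Omega^{3/4}$. Define real numbers $\nu_i$ by

$$v(p)=\frac\Omega{p+\Omega}\prod_{i=1}^k\frac{p-r_i}{p+r_i}=\sum_{i=0}^k\frac{\nu_i}{p+r_i}.$$

For $1\le i\le k$,

$$\prod_{l\ne0,i}\frac{r_i+r_l}{|r_i-r_l|}\le\exp\Big(\frac2h\int_0^\infty\ln\coth\frac y2\,dy\Big)=e^{\pi^2/(2h)}=\Omega^{1/4}.$$

Also $|\nu_0|\le2\Omega$ for large $\Omega$. Hence $|\nu_i|\le4r_i\Omega^{1/4}$ for all $i$.

Place inverters at buses $1,1',2,2'$. For each $i$, take two lines with $X=1/|\nu_i|$ and $R/X=r_i$. Connect them as $1$–$2'$ and $1'$–$2$ if $\nu_i>0$, and as $1$–$2$ and $1'$–$2'$ otherwise. Give each primed inverter the settings of its unprimed partner.

The system splits into parts that are even and odd under the exchange of primed and unprimed buses. The odd part is a two-inverter system with

$$Y_{11}=Y_{22}=\sum_i\frac{|\nu_i|}{p+r_i},\qquad Y_{12}=v.$$

Let $f_{\rm odd}$ be its determinant. Now let $\lambda_{p,1},\lambda_{q,2}\to0$ and $\lambda_{q,1},\lambda_{p,2}\to\infty$. Locally uniformly in $\operatorname{Re}s>0$,

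$$f_{\rm odd}/(\beta_1\alpha_2)\longrightarrow B_{11}^2+G_{12}^2. \tag{14}$$

For $\operatorname{Re}s\ge0$,

$$|B_{11}(s)|\le\sum_i\frac{|\nu_i|}{r_i^2},\qquad|G_{12}(s)-v(s)|\le\sum_i\frac{|\nu_i|}{r_i^3}.$$

Both sums are at most $4(k+1)\Omega^{-1/4}$, which tends to zero. On the boundary of the half-disc $\{\operatorname{Re}s>0,\ |s|<\Omega\}$, one has $1/4\le|v|\le1$ for large $\Omega$. By Rouché's theorem, the limit in (14) has as many zeros in the half-disc as $v^2$, namely $2k$. By Hurwitz's theorem, they persist for finite positive gains sufficiently close to the limit. ∎

In this example, the frequency loop of one inverter pair is closed through the voltage loop of the other. The lattice between them has $k$ right half-plane transmission zeros, and at high gain each zero attracts two eigenvalues.

## VI. Consequences for Reduced Models

### A. Proof of Theorem 1(b)

Three constructions are available.

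- Take $\lfloor N/2\rfloor$ copies of the microgrid of Theorem 2, with $\tau=10$, $\rho=\rho_-$, all $s_i=j+\rho/4$, and $\delta<\rho/4$. This gives $cN\rho_-^{-1/2}$ unstable eigenvalues when $\rho_-$ is small.
- Take $\lfloor N/4\rfloor$ copies of the microgrid of Theorem 3, with $\Omega=\rho_+$. This gives $cN\ln^2\rho_+$ unstable eigenvalues when $\rho_+$ is large.
- Take $N$ copies of the two-bus system with $\rho=1$. As $\lambda_q\to\infty$, equation (1) becomes $\lambda_ps(1+\tau s)((s+1)^2+1)=-1$, which has two unstable roots for small $\lambda_p$. This gives $2N$ unstable eigenvalues and covers the case in which both terms are bounded.

Choose the best of the three. Attach any remaining inverters, and join the copies, by lines with $R/X=1$ and sufficiently large impedance. By Hurwitz's theorem, the unstable eigenvalues persist. ∎

### B. Stable Microgrids

The obstruction remains when only stable systems are considered and only coarse accuracy is required. Below, $\|\cdot\|_F$ is the Frobenius norm.

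**Corollary 1.** *Let $\tau\ge1$, $1\le k\le c_\tau\rho^{-1/2}$ and $L>1$. There is an asymptotically stable two-inverter microgrid with $R/X\in[\rho,1]$ for which every reduced model satisfying*

$$L^{-1}\le\frac{\|\hat H(j\omega)\|_F}{\|H(j\omega)\|_F}\le L\qquad\text{for }|\omega-1|\le\rho/2$$

*has at least $2k$ states.*

*Proof.* Fix $\omega_0'<\omega_1<\omega_1'<\dots<\omega_k<\omega_k'$ in $(1-\rho/4,1+\rho/4)$. Apply the construction of Section IV with $s_i=-\nu+j\omega_i$, where $0<\nu<\rho/4$.

On the disc $|s-j|\le\rho/2$, the matrix $T$ is bounded, and $|f|$ is comparable to $|\Pi|$ by (4) and (13). The constants in both statements are independent of $\nu$. As $\nu\to0$, the values $\|H(j\omega_i)\|_F$ therefore tend to infinity, while the values $\|H(j\omega_i')\|_F$ stay bounded. Choose $\nu$ so that each of the former exceeds $L^2$ times each of the latter. A sufficiently fine finite approximation keeps these inequalities and is asymptotically stable.

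It follows that $\|\hat H(j\omega)\|_F^2$ crosses some fixed level at least $2k$ times for $\omega>0$. For a real model of order $n$, this function is a ratio of polynomials in $\omega^2$ of degree at most $n$. Hence $n\ge2k$. ∎

### C. Scope of the Results

For any fixed range of $R/X$, Theorem 1(a) supports the premise of [6]: a bounded number of states per inverter can hold all critical modes, however large the network. The model that achieves this is a modal truncation and depends on the gains.

The lower bounds are asymptotic. They use finely tuned parallel lines and extreme $R/X$ ratios, and Theorem 3 also uses very unequal gains. They do not imply that the third-order model is inaccurate for the feeders studied in [6]. They concern models that reproduce modes or responses, and do not apply to tests that return only a stability verdict.

## VII. Conclusion

For droop-controlled microgrids linearized at no load, with $N\ge4$ inverters and $\rho_-\le1\le\rho_+$, the worst-case number of states needed to retain the critical modes is $\Theta\big(N(\rho_-^{-1/2}+\ln^2\rho_+)\big)$. The first term comes from low-loss lines near the fundamental frequency, and the second from transmission zeros of resistive networks. No refinement of a model with a fixed number of states per inverter, whether by higher-order corrections or by another choice of slow variables, can have bounded error on all RL networks. The best constants remain open, as do the single-inverter case and the extension of the upper bound to loaded operating points and inner control loops.
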